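# JOINT IDENTIFICATION IS AN AVERAGE OF AVERAGES: AN ELEMENTARY PROOF FOR CONCORDANCE UNDER SELECTIVE ACQUISITION AND CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an assay is run on only some patients and survival is right-censored, the concordance of a fixed predictor can be estimated by weighting for both kinds of missingness. A recent paper proves this joint-identification theorem using a pair-level censoring identity, a pair-level acquisition identity, and a law of large numbers for U-statistics. We give a proof that needs none of the three. The weighted pair sum is an average of averages, and one elementary variance bound, applied twice, both finds its limit and proves convergence. For known weights the proof also gives the mean error bound $2/\sqrt{(n-1)e_0g_0}$, where $e_0$ and $g_0$ are the overlap constants. It covers arbitrary time distributions and shows that the original statement needs a correction when event and censoring times can tie. We also reduce the companion non-identifiability theorem to a four-point example.

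## 1 INTRODUCTION

The value of an omics modality can be measured by how much concordance a fixed predictor loses when that modality is removed. The study in [1] estimates this quantity when the modality is acquired selectively and outcomes are censored. Its estimators rest on one result, Theorem 1 of [1]: *weighting jointly for acquisition and censoring recovers the population concordance.*

The proof in [1] takes the pair of patients as its unit. It integrates out two acquisition indicators and then two censoring times. This determines the mean of the pair sum. Since pairs overlap, convergence requires a separate theorem about dependent summands.

We take the single patient as the unit. Once the earlier member of a pair is fixed, that patient's comparators are independent, so their contribution is an ordinary weighted average. Replacing each such average by its mean leaves another ordinary weighted average. The same bound controls both.

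**Contributions.**

1. **A one-subject proof of joint identification** (Section 3, Appendix A.1). Limit and convergence come from a single argument, which uses only conditional expectation and the variance of an i.i.d. mean. Estimated weights and both paired estimators are covered, and acquisition may depend on observed outcomes.
2. **A four-point proof of non-identifiability** (Section 3, Appendix A.2). Counting six pairs replaces the 300-point Gaussian construction of [1].
3. **Two qualifications to the original results** (Section 4, Appendix A.3). The identification theorem tacitly excludes ties between event and censoring times, and can fail without that condition. The non-identifiability example is driven by the end of follow-up and persists under complete acquisition.

## 2 RELATED WORK

**Weighted concordance and its proofs.** Inverse-probability weighting goes back to Horvitz and Thompson [2]. Cheng et al. [3] weighted censored pairs by $G^{-2}$, and Uno et al. [4] used this weight for concordance. Nowak-Vila et al. [5] state the resulting pair identity in one line. Faruk et al. [6] split the weight into one factor per subject, as we do, and obtain convergence from a uniform law of large numbers for U-statistics. Wang et al. [7] describe their proof for a group-conditional index as pair-level cancellation followed by uniform consistency of the weights. The tie-adjusted weight in Appendix A.3 is that of Gerds et al. [8], and sampling weights for the C-index appear in Sanderson et al. [9]. We claim no new weight or estimator.

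**Conditioning on one subject.** Fixing one argument of a pair kernel is the first step of Hoeffding's projection [10]. Our row averages are weighted versions of the structural components of Sen [11], used for AUCs by DeLong et al. [12]. Our contribution is to let this classical device carry both the identification and the convergence argument.

**Non-identifiability under censoring.** Changing latent times while preserving the observations is a classical idea [13]. Komiyama and Matsuda [14] optimize over such changes to obtain sharp bounds on the truncated C-index. Our four-point example is a small instance of this idea and of the mirror map in [1].

## 3 SETUP, ESTIMAND AND THEORY

**Setup.** Subjects are i.i.d., with covariates $X=(X_c,X_m)$, event time $T$ and censoring time $C$. The block $X_m$ is seen only if $A=1$. For everyone we see $X_c$, $A$, $Y=\min(T,C)$, $\delta=\mathbf 1\{T\le C\}$, and variables $Z$ that may include $(Y,\delta)$. Put

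$$e(Z)=P(A=1\mid Z),\qquad u=\frac{A}{e(Z)},\qquad G(t)=P(C\ge t),\qquad r(t)=\frac{P(C>t)}{G(t)}.$$

Write $\xi=(X,T)$ and $\kappa_{ij}=\mathbf 1\{T_i<T_j\}$. A *kernel* is a measurable function $\varphi_{ij}=\varphi(\xi_i,\xi_j)$ with $|\varphi|\le1$.

**Estimand.** For a fixed score $\eta=\eta(X)$, let

$$h^\eta_{ij}=\mathbf 1\{\eta_i>\eta_j\}+\tfrac12\mathbf 1\{\eta_i=\eta_j\},\qquad \tau_P(\eta)=\frac{E[\kappa_{12}h^\eta_{12}]}{E[\kappa_{12}]}.$$

A fixed predictor $f$ gives the scores $\eta^+=f(X_c,X_m)$ and $\eta^-=f(X_c,0)$. With $d=h^{\eta^+}-h^{\eta^-}$, the modality value is

$$\Delta_m=\tau_P(\eta^+)-\tau_P(\eta^-)=\frac{E[\kappa_{12}d_{12}]}{E[\kappa_{12}]}.$$

**Estimators.** For $n\ge2$, define

$$S(\varphi)=\frac1{n(n-1)}\sum_{i\ne j}u_iu_j\,\frac{\delta_i\mathbf 1\{Y_i<Y_j\}}{G(T_i)^2}\,\varphi_{ij}.$$

Let $\hat S$ be this sum with estimates $\hat e,\hat G$ in place of $e,G$, and let $\hat S^0$ be $\hat S$ with the acquisition weights set to 1. The joint, Hájek and Horvitz–Thompson estimators of [1] are

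$$\hat\tau(\eta)=\frac{\hat S(h^\eta)}{\hat S(1)},\qquad \hat\Delta^{\text{Háj}}=\frac{\hat S(d)}{\hat S(1)},\qquad \hat\Delta^{\rm HT}=\frac{\hat S(d)}{\hat S^0(1)}.$$

Their values on a zero denominator do not affect the limits.

**Joint identification.** Appendix A.0 states the assumptions of [1]: ignorable acquisition with $e\ge e_0$ (A1), independent censoring with $G\ge g_0$ (A2), and consistent weights with positive pair support (A3).

**Theorem 1 (joint identification).** *Assume (A1)–(A3). For every kernel $\varphi$,*

$$\hat S(\varphi)\ \xrightarrow{\,p\,}\ \theta(\varphi):=E[r(T_1)\kappa_{12}\varphi_{12}],\qquad E|S(\varphi)-\theta(\varphi)|\le\frac{2}{\sqrt{(n-1)e_0g_0}}.$$

*Moreover $\theta(1)>0$, so $\hat\tau(\eta)\xrightarrow{\,p\,}\theta(h^\eta)/\theta(1)$. If $P(T=C)=0$, then*

$$\hat\tau(\eta)\xrightarrow{\,p\,}\tau_P(\eta),\qquad \hat\Delta^{\text{Háj}}\xrightarrow{\,p\,}\Delta_m,\qquad \hat\Delta^{\rm HT}\xrightarrow{\,p\,}\Delta_m.$$

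The last display is the conclusion of Theorem 1 and Corollary 2.1 of [1]. Ties among scores and ties among event times are allowed. The estimates $\hat e$ and $\hat G$ may be fitted on the evaluation sample itself.

**Non-identifiability.** The companion result is Theorem 2 of [1].

**Theorem 2 (non-identifiability).** *For some fixed predictor, two laws in which acquisition depends on the latent event time can generate the same observed data and have different values of $\Delta_m$.*

## 4 TWO QUALIFICATIONS

**Q1: event and censoring times can tie.** A pair with $T_i<T_j$ is counted when $C_i\ge T_i$ and $C_j>T_i$. Lemma 0 of [1] assigns probability $G(T_i)$ to each event, although the second inequality is strict. This is valid when $P(T=C)=0$, for example when either time has a continuous law. In general a factor $r(T_i)$ remains.

Appendix A.3 gives a law satisfying (A1)–(A3) for which $\tau_P=5/6$ while $\hat\tau\to3/4$. The unrestricted statement is therefore false. Since Theorem 1 computes the limit for every law, it includes every case in which the original conclusion holds.

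**Q2: the mirror example does not isolate acquisition.** Both the example in [1] and ours remain non-identifiable if $A\equiv1$. Both violate the positivity condition in (A2), because some comparable pairs lie entirely beyond the end of follow-up. They prove Theorem 2 as stated, but they do not show that selective acquisition causes the failure.

## 5 LIMITATIONS

(1) The printed proof in [1] is already brief, because it cites the U-statistic limit theorem and leaves the substitution of estimated weights implicit. Our simplification concerns the complete argument and its prerequisites. The devices involved are classical. (2) As in [1], consistency of the nuisance estimates is a hypothesis. That paper specifies no mode of convergence, so (A3) supplies one, which is weaker than uniform consistency. (3) The explicit error bound is for known weights. Inequality (4) bounds the additional error from estimating them.

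## 6 CONCLUSION

The jointly weighted pair sum consists of two nested i.i.d. averages, each with bounded weights of mean at most one. One variance bound applied to both proves joint identification, gives a rate, and determines the effect of tied times.

## REPRODUCIBILITY STATEMENT

Appendix A contains all proofs, and the examples can be checked by hand. Theorems 1 and 2 use no result from the references.

## AI-USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been checked by a proof assistant.

## A PROOFS

### A.0 Preliminaries and assumptions

Let $I=\{t:P(T>t)>0\}$ be the set of relevant event times. Almost surely, a subject with $T_i\notin I$ is never the earlier member of a pair. We may therefore set $1/G=1/\hat G=r=0$ outside $I$ without changing any pair sum. Write $c_i=\delta_i/G(T_i)^2$, $a_i=u_ic_i$, and $\|x\|_n=n^{-1}\sum_i|x_i|$.

**(A1) Acquisition.** $E[u\mid X,T,C,Z]=1$ and $e(Z)\ge e_0>0$ almost surely.

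**(A2) Censoring.** $C$ is independent of $(X,T)$, and $G(T)\ge g_0>0$ almost surely on $\{T\in I\}$.

**(A3) Nuisances and support.** $P(\delta_1=1,\ Y_1<Y_2)>0$, and the estimated weights are consistent: $\|\hat x-x\|_n\xrightarrow{\,p\,}0$ for $x=u,c,a$.

The weights are Lipschitz functions of $(e,G)$ away from zero. The consistency condition therefore holds if $\hat e$ and $\hat G$ converge uniformly over the relevant sample points. It also holds if they stay bounded away from zero and converge in average absolute error over those points.

### A.1 Theorem 1 (joint identification)

*Proof.* Let $B=1/(e_0g_0)$. We use two facts about a single subject. First, (A1) removes $u$ and (A2) then integrates out $C$, giving

$$E[u\mathbf 1\{C>t\}\mid\xi]=P(C>t),\qquad E[u\delta\mid\xi]=G(T).\tag{1}$$

Second, if $0\le V\le B$, $EV\le1$ and $|\psi|\le1$, then $\operatorname{Var}(V\psi)\le EV^2\le B$. Hence the average $M$ of $N$ independent copies of $V\psi$ satisfies

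$$E|M-EM|\le\sqrt{B/N}.\tag{2}$$

*Known weights.* Since $\delta_i\mathbf 1\{Y_i<Y_j\}=\delta_i\mathbf 1\{C_j>T_i\}\kappa_{ij}$, we have

$$S(\varphi)=\frac1n\sum_i v_iR_i,\qquad v_i=\frac{u_i\delta_i}{G(T_i)},\qquad R_i=\frac1{n-1}\sum_{j\ne i}\frac{u_j\mathbf 1\{C_j>T_i\}}{G(T_i)}\,\kappa_{ij}\varphi_{ij}.$$

Condition on all variables of subject $i$. By the first identity in (1), $R_i$ is an average of the form in (2), with mean

$$m(\xi_i)=r(T_i)\,E[\kappa_{ij}\varphi_{ij}\mid\xi_i].$$

The factor $v_i$ is fixed under this conditioning, and the second identity in (1) gives $E[v_i\mid\xi_i]=\mathbf 1\{T_i\in I\}\le1$. Replacing every $R_i$ by $m(\xi_i)$ therefore changes $S(\varphi)$ by at most $\sqrt{B/(n-1)}$ in mean absolute value.

What remains is $n^{-1}\sum_i v_im(\xi_i)$, again an average of the form in (2). Because $m$ vanishes when $T\notin I$, its mean is $E[m(\xi)]=\theta(\varphi)$. Thus

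$$E|S(\varphi)-\theta(\varphi)|\le\sqrt{\frac B{n-1}}+\sqrt{\frac Bn}\le\frac2{\sqrt{(n-1)e_0g_0}}.\tag{3}$$

*Estimated weights.* Each summand of $S(\varphi)$ is $a_iu_j$ times a factor in $[-1,1]$ that involves neither $e$ nor $G$. The triangle inequality gives

$$|\hat S(\varphi)-S(\varphi)|\le\frac n{n-1}\Big(\|\hat a-a\|_n\|\hat u\|_n+\|a\|_n\|\hat u-u\|_n\Big).\tag{4}$$

This tends to zero in probability by (A3), since $a$ and $u$ are bounded. Hence $\hat S(\varphi)\xrightarrow{\,p\,}\theta(\varphi)$. The special case $\hat u=u\equiv1$ gives the same limit for $\hat S^0(\varphi)$.

*Ratios.* The limiting denominator is positive, because

$$\theta(1)\ge P(T_1<T_2,\ T_1<C_2)\ge P(\delta_1=1,\ Y_1<Y_2)>0.$$

If $P(T=C)=0$, then by independence $T$ almost surely avoids the atoms of $C$. So $r(T)=1$ almost surely on $\{T\in I\}$, and $\theta(\varphi)=E[\kappa_{12}\varphi_{12}]$. Take $\varphi=h^\eta$, $d$ and $1$, and divide. ∎

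**Remark (almost sure convergence).** If the convergence in (A3) is almost sure, so are all limits in Theorem 1. Hoeffding's inequality [15] states that an average of $N$ i.i.d. variables in $[-B,B]$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2/(2B^2))$. Apply it conditionally to each $R_i$, and once to the outer average. Since $v_i\le B$, a union bound gives

$$P\big(|S(\varphi)-\theta(\varphi)|>(B+1)\varepsilon\big)\le2(n+1)\exp\!\Big(-\frac{(n-1)\varepsilon^2}{2B^2}\Big).$$

This is summable in $n$, so the claim follows from the Borel–Cantelli lemma and (4).

### A.2 Theorem 2 (non-identifiability)

*Proof.* Let $L$ be uniform on $\{1,2,3,4\}$. Take $X_c$ and $Z$ constant, $f(x_c,x_m)=x_m$, and

$$X_m=\mathbf 1\{L=2\},\qquad C=\tfrac32,\qquad P(A=1\mid L)=L/5.$$

Under the first law, $T=L$. Under the second, $T$ is $L$ with the values 2 and 4 interchanged. Both values exceed $C$, so no observed variable changes.

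Under either law, subjects with $L=3$ and $L=4$ share the same $(X,Z,Y,\delta)$ but have different event times and different acquisition probabilities. Acquisition therefore depends on the latent event time.

Here $d_{ij}=(X_{m,i}-X_{m,j})/2$. If $X_m=1$ corresponds to time $k$, that time is the earlier one in $4-k$ of the six equally likely pairs of distinct times, and the later one in $k-1$. Hence $\Delta_m=(5-2k)/12$. This is $1/12$ under the first law and $-1/4$ under the second. ∎

**Remark (the original family).** In the first law of [1], $T$ is uniform on $\{1,\dots,300\}$ and $C=150.5$. Given $T>150$, the score is a strictly increasing function of $T$ plus independent Gaussian noise. The second law results from replacing $T$ by $451-T$ on that event, leaving every other variable fixed. This changes no observation and reverses exactly those pairs in which both subjects are censored. Since $d_{21}=-d_{12}$,

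$$\Delta_m^{(1)}-\Delta_m^{(2)}=\frac{2E[\mathbf 1\{150<T_1<T_2\}\,d_{12}]}{E[\kappa_{12}]}<0.$$

The sign follows because $\eta^-=0$ and, given such times, $\eta_1^+-\eta_2^+$ is Gaussian with negative mean.

### A.3 Tied event and censoring times

**Counterexample.** Let $T$ be uniform on $\{1,2,3\}$ and let $C$ be independent and uniform on $\{1,3\}$. Take $A\equiv1$, $\eta=X_m=\mathbf 1\{T=1\}$, and the true weights. Then (A1)–(A3) hold with $e_0=1$ and $g_0=1/2$.

The time pairs $(1,2),(1,3),(2,3)$ have concordances $1,1,\tfrac12$, so $\tau_P=5/6$. Their factors $r(T_1)$ are $\tfrac12,\tfrac12,1$. By Theorem 1,

$$\hat\tau\xrightarrow{\,p\,}\frac{\frac12+\frac12+\frac12}{\frac12+\frac12+1}=\frac34.$$

**Correction.** Let $H(t)=P(C>t)$, and suppose that $H(T)\ge g_0$ almost surely on $\{T\in I\}$. Following [8], replace $G(T_i)^2$ by $G(T_i)H(T_i)$ in the estimators and in (A3).

With known weights, the new sum equals $g_0^{-1}S(\varphi')$, where $\varphi'_{ij}=g_0\varphi_{ij}/r(T_i)$ for $T_i\in I$ and $\varphi'_{ij}=0$ otherwise. Since $r\ge H$ on $I$, we have $|\varphi'|\le1$ almost surely. By (3), the new sum converges to $E[\kappa_{12}\varphi_{12}]$, and (4) applies with the modified weights. All three corrected estimators are therefore consistent with or without ties. ∎
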